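# CONVEX STOCHASTIC FLUID PROGRAMS WITH AVERAGE COST: OPTIMAL FEEDBACK RULES AND THE VANISHING DISCOUNT LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Stochastic Fluid Program a finite Markov chain modulates a controlled deterministic drift. We study the average cost criterion for affine drifts, convex cost rates and a polyhedral state space in $\mathbb R^K$, assuming finite cost and Sennott-type bounds on the relative value functions. Bäuerle (2001b) obtained an optimal feedback rule under the hypothesis that a minimizer of the optimality equation has feedback form. Without this hypothesis, we construct a Borel feedback whose closed-loop equation is solvable from every state and has only optimal solutions. The solutions can be made unique if $K=1$ or under strict convexity conditions. In general they cannot: we exhibit a two-class fluid queue in which no feedback with unique closed-loop solutions is optimal. Under additional polynomial growth conditions we also show that the relative value functions converge pointwise as the interest rate vanishes, without passing to a subsequence.

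**Key words:** Stochastic fluid programs; Average cost; Hamilton-Jacobi-Bellman equation; Feedback rule; State constraints; Vanishing discount limit

## 1 Introduction

This paper is concerned with optimal feedback for *Stochastic Fluid Programs* (SFP). Such a system has a continuous component $y\in S\subset\mathbb R^K$, for instance a vector of buffer contents, and an *environment* $z$, which is an uncontrolled finite Markov chain. While the environment is $z$, a control $u$ moves $y$ with velocity $b^z(u)$ and incurs cost at a convex rate $c(y,z,u)$. The objective is the long-run average cost. Dynamic programming yields policies which select an open-loop control at each jump of the environment. In production and queueing models one wants instead a rule $u=\varphi(y,z)$ that uses only the present state. Such rules are typically discontinuous, so the equation $\dot y=b^z(\varphi(y,z))$ may have no solution, or several.

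Our starting point is Bäuerle (2001b), Theorems 4 and 5. There $S=\mathbb R^K$, or $S=\mathbb R^K_+$ with increasing value functions, and the relative value functions satisfy bounds of the type introduced by Sennott (1989). A subsequential limit of these functions is shown to solve an optimality equation and a HJB equation. An optimal feedback rule, which by definition has unique closed-loop solutions, is obtained *provided that* the limiting decision rule is given by one and a further regularity condition holds. Whether optimal policies can be described by feedback rules is left open.

Verification theorems for particular manufacturing systems are due to Sethi et al. (1997, 1998) and Presman et al. (2000); see also Duncan et al. (2001). For piecewise deterministic Markov processes (Davis (1993)), Forwick et al. (2004) give conditions for optimal feedback under total and discounted cost. Costa/Dufour (2010) treat average cost when the flow is uncontrolled. Convergence of the whole family of discounted solutions was proved for Hamilton-Jacobi equations by Davini et al. (2016), and for systems on compact manifolds by Davini/Zavidovique (2021). Ishii/Siconolfi (2020) and Tu/Zhang (2025) treat single equations on $\mathbb R^K$ with a compact Aubry set. These four papers assume coercive Hamiltonians. In a SFP coercivity usually fails, and the optimal process need not stay in a compact set.

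Our aim is to settle the feedback question and to remove the subsequence. We allow any polyhedral state space, assume no monotonicity, and keep finiteness of the cost and the Sennott-type bounds (Assumptions 1 and 2). These assumptions are weaker than those of Bäuerle (2001b). Under them we prove the following.

1. There is a Borel feedback whose closed-loop equation is solvable from every state, and *every* policy which follows it is average optimal (Theorem 7).
2. Feedback rules with unique closed-loop solutions come arbitrarily close to the minimal average cost. They attain it if $K=1$ or under strict convexity conditions; a strictly convex holding cost in a single environment state is enough (Theorem 8). For $K\ge2$ they may fail to attain it from every initial state, even under the assumptions of Bäuerle (2001b) (Theorem 11).
3. If the cost grows like $\|y\|^k$ and the relative value functions are uniformly $O(1+\|y\|^{k+1})$, then the whole family of relative value functions converges pointwise (Theorem 10).

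Several ideas are borrowed. The derivation of the optimality equation is a variant of Schäl (1993) and Bäuerle (2001b); compare Feinberg/Liang (2022). Selecting a time-consistent optimizer by a secondary criterion goes back to Krylov (1973). For locally Lipschitz value functions, the description of optimal trajectories by directional derivatives is due to Berkovitz (1989) and Frankowska (1989). The comparison argument in Theorem 10 follows Davini et al. (2016), with a moment estimate in place of compactness.

Section 2 contains the model. In Section 3 we derive the optimality equations and construct the feedback. Section 4 deals with uniqueness of the closed-loop solutions and Section 5 with the vanishing discount limit. Applications and the counterexample are given in Section 6.

## 2 Definition of Average Cost and Feedback Rules

Let $(Z_t)$ be an irreducible Markov chain on a finite set $Z$ with generator $Q=(q_{zz'})$. Fix $q>\max_z|q_{zz}|$ and put $P=(p_{zz'})=I+Q/q$, so that $p_{zz}>0$. We realize $(Z_t)$ by transitions according to $P$ at the epochs $T_1<T_2<\dots$ of a Poisson process with rate $q$, and set $T_0=0$.

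Let $S\subset\mathbb R^K$ be closed, $E=S\times Z$, and let $U\subset\mathbb R^N$ be convex and compact. The drifts $b^z:U\to\mathbb R^K$ are affine, and $B:=\max_{z,u}\|b^z(u)\|$. The cost rate is $c:E\times U\to\mathbb R_+$. For $v:E\to\mathbb R$ we write $Pv(y,z)=\sum_{z'}p_{zz'}v(y,z')$ and $Qv=q(Pv-v)$.

The *action space* $A$ consists of the measurable maps $a:\mathbb R_+\to U$, modulo null sets. It is compact and metrizable in the weak topology of $H=L^2(e^{-t}dt;\mathbb R^N)$. The *path* of $a$ from $x=(y,z)$ is
$$y_t=y+\int_0^tb^z(a_s)\,ds,$$
and $D(x)$ is the set of actions whose path stays in $S$. A *policy* $\pi$ chooses at each $T_n$, as a Borel function of the history, an action in $D(X_{T_n})$, which is used until $T_{n+1}$. This defines the state process $X_t=(Y_t,Z_t)$ and the control process $\pi_t$. A *decision rule* is a Borel map $f:E\to A$ with $f(x)\in D(x)$. We identify it with the corresponding stationary policy.

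**Definition 1:**

For a policy $\pi$, $x\in E$ and $\beta>0$ let
$$G_\pi(x)=\limsup_{t\to\infty}\frac1t\,\mathbb E^\pi_x\int_0^tc(X_s,\pi_s)\,ds,\qquad V^\beta_\pi(x)=\mathbb E^\pi_x\int_0^\infty e^{-\beta t}c(X_t,\pi_t)\,dt .$$
Put $G=\inf_\pi G_\pi$ and $V^\beta=\inf_\pi V^\beta_\pi$. The policy $\pi$ is *average optimal* if $G_\pi=G$ on $E$.

**Definition 2:**

Let $\varphi:E\to U$ be Borel. An action $a\in D(x)$ *follows* $\varphi$ if $a_t=\varphi(y_t,z)$ for almost all $t$. Such actions correspond one-to-one to the solutions in $S$ of the *closed-loop equation*
$$y_t=y+\int_0^tb^z(\varphi(y_s,z))\,ds,\qquad t\ge0. \tag{1}$$
A policy follows $\varphi$ if all its actions do.

a) $\varphi$ is a *weak feedback rule* if some decision rule follows it.

b) $\varphi$ is a *feedback rule* if (1) has exactly one solution for every $x\in E$.

Part b) is the notion used in Bäuerle (2001b). We shall need three standard facts.

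- **(F1)** A finite convex function on a polyhedron is upper semicontinuous (Rockafellar (1970), Theorems 10.2 and 20.5).
- **(F2)** A pointwise bounded family of convex functions on a relatively open convex set is equi-Lipschitz on compact subsets. Every sequence in it has a locally uniformly convergent subsequence (ibid., Theorems 10.6 and 10.9).
- **(F3)** A Borel set with compact sections in a product of Polish spaces has a Borel projection and a Borel selector (Kechris (1995), Theorem 18.18).

The pairs $(x,a)$ such that $a$ follows $\varphi$ form a Borel set. Hence, by (F3), a feedback rule is a weak feedback rule. Exactly one policy follows it, and we denote the average cost of this policy by $G_\varphi$.

## 3 A HJB Equation and Optimal Feedback

Fix $\xi\in E$ and define the *relative value functions* $h^\beta=V^\beta-V^\beta(\xi)$.

**Assumption 1:**

(i) $S$ is a convex polyhedron with nonempty interior, possibly $\mathbb R^K$.

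(ii) $c(\cdot,z,\cdot)$ is convex and continuous on $S\times U$ for all $z$.

(iii) $D(x)\neq\emptyset$ and $V^\beta(x)<\infty$ for all $x\in E$, $\beta>0$.

**Assumption 2:**

(i) $G(x)<\infty$ for some $x\in E$.

(ii) There are $L\in\mathbb R$, $\bar\beta>0$ and $M:E\to\mathbb R$ such that $L\le h^\beta\le M$ for $0<\beta\le\bar\beta$.

Assumption 1 is in force from now on. We write $E^\circ=\operatorname{int}S\times Z$. By the *classical case* we mean that $S=\mathbb R^K$, or that $S=\mathbb R^K_+$ and all $V^\beta$ are increasing in $y$.

Let $U(x)$ be the set of $u\in U$ with $y+tb^z(u)\in S$ for small $t>0$. It is convex, and it is compact because $S$ is polyhedral. Each $y\in S$ lies in the relative interior of exactly one face of $S$, and $\Lambda(y)$ denotes the linear space parallel to that face. One-sided directional derivatives are written $w'(y;d)$.

For each $z$ there is $u_z\in U$ such that
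$$y+tb^z(u_z)\in S\qquad\text{for all }y\in S,\ t\ge0. \tag{2}$$
Indeed, take an admissible action and let $u_z$ be an accumulation point of $t^{-1}\int_0^ta_s\,ds$ as $t\to\infty$. Then $b^z(u_z)$ is an accumulation point of $(y_t-y)/t$, so it lies in the recession cone of $S$.

We begin with a deterministic problem. In Lemmas 1 to 3, $z$ is fixed and omitted. Let $r>0$, let $g:S\times U\to\mathbb R$ be convex, continuous and bounded below, and put
$$J(y,a)=\int_0^\infty e^{-rt}g(y_t,a_t)\,dt,\qquad w(y)=\inf_{a\in D(y)}J(y,a).$$

**Lemma 1:**

a) $J$ and $w$ are convex and lower semicontinuous, and the infimum is attained.

b) If $w$ is finite, then $w$ is continuous and there is a Borel minimizer. Moreover, for $a\in D(y)$ the function
$$t\mapsto w(y_t)+\int_0^t\big(g(y_s,a_s)-rw(y_s)\big)\,ds \tag{3}$$
is nondecreasing. It is constant if and only if $a$ is optimal.

*Proof:* Since $y_t$ is a continuous affine function of $(y,a)$, the admissible pairs form a closed convex set. On it $J$ is convex and, by Fatou's lemma, lower semicontinuous in norm. Hence it is weakly lower semicontinuous. Part a) now follows from the compactness of $A$.

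If $w$ is finite, it is continuous by (F1). The optimal pairs then form a closed set, and (F3) gives a Borel minimizer. By concatenation of actions, $m(t)=\int_0^te^{-rs}g(y_s,a_s)ds+e^{-rt}w(y_t)$ is nondecreasing and at most $J(y,a)$. Since $w$ is bounded below, $m(t)\to J(y,a)$. Also $m(0)=w(y)$, so $m$ is constant if and only if $a$ is optimal. Finally, (3) equals $w(y)+\int_0^te^{rs}dm(s)$. □

A continuous convex function need not be Lipschitz at the boundary of $S$. The next lemma provides a chain rule all the same.

**Lemma 2:**

Let $w:S\to\mathbb R$ be convex and continuous, and let $(y_t)_{0\le t\le T}$ be a Lipschitz curve in $S$. Then $\dot y_t\in\Lambda(y_t)$ for almost all $t$. Put $\gamma_t=w'(y_t;\dot y_t)$. If $\gamma$ is integrable, then $t\mapsto w(y_t)$ is absolutely continuous. Whenever this function is absolutely continuous, its derivative is $\gamma$ almost everywhere.

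*Proof:* Cover $S$ by countably many compact sets $C_j$, each contained in the relative interior of a face, and let $\Theta_j=\{t: y_t\in C_j\}$. By (F2), $t\mapsto w(y_t)$ is Lipschitz on $\Theta_j$. Let $w_j$ be a Lipschitz extension of this restriction to $\mathbb R$.

Almost every $t\in\Theta_j$ is a point of differentiability of the curve and of $w_j$, and is the limit of a strictly decreasing sequence in $\Theta_j$. Taking difference quotients along this sequence gives $\dot y_t\in\Lambda(y_t)$. It also gives $w_j'(t)=\gamma_t$, because $w$ is Lipschitz near $y_t$ within the face. This proves the first and the last assertion.

Let $\Theta_j'=\Theta_j\setminus\bigcup_{i<j}\Theta_i$, and let $\lambda$ denote Lebesgue outer measure. For $s<t$, the intermediate value theorem and the area inequality for Lipschitz functions yield
$$|w(y_t)-w(y_s)|\le\sum_j\lambda\big(w_j([s,t]\cap\Theta_j')\big)\le\sum_j\int_{[s,t]\cap\Theta'_j}|w_j'|=\int_s^t|\gamma| .$$
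This proves the remaining assertion. □

**Lemma 3:**

Suppose that the value function $w$ is finite. For $u\in U(y)$ put $I(y,u)=g(y,u)+w'(y;b(u))-rw(y)$.

a) $\inf_{u\in U(y)}I(y,u)=0$ for all $y\in S$.

b) Let $\varphi:S\to U$ be Borel with $\varphi(y)\in U(y)$, and suppose that for every $y\in S$
$$I(y,\varphi(y))=0\quad\text{or}\quad b(\varphi(y))\notin\Lambda(y). \tag{4}$$
Then every action which follows $\varphi$ is optimal.

c) There exist $\varphi$ as in b) and a Borel map $f:S\to A$ such that $f(y)\in D(y)$ follows $\varphi$ for every $y$. Moreover, $I(y,\varphi(y))=0$ at every $y$ near which $w$ is Lipschitz on $S$.

*Proof:* a) Let $u\in U(y)$. By (2), it is admissible to use $u$ for a short time and $u_z$ afterwards. Differentiating (3) at $t=0$ gives $I(y,u)\ge0$.

The optimal actions at $y$ form a weakly compact convex set. Let $f(y)$ be its unique element of least norm in $H$. The least norm is lower semicontinuous in $y$, so $f$ has a Borel graph and is Borel by (F3). Define
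$$m_n(y)=n\int_0^{1/n}f(y)_s\,ds .$$
For $t=1/n$ the path of $f(y)$ satisfies $y_t=y+tb(m_n(y))$, so $m_n(y)\in U(y)$. By convexity of $w$, constancy of (3), continuity of $g$ and $w$, and Jensen's inequality,
$$w'(y;b(m_n(y)))\le\frac{w(y_t)-w(y)}t\le rw(y)-g(y,m_n(y))+o(1).$$
Hence $I(y,m_n(y))\to0$, which proves a).

b) Let $a$ follow $\varphi$. By Lemma 2, $b(\varphi(y_t))\in\Lambda(y_t)$ for almost all $t$. Thus (4) gives $w'(y_t;\dot y_t)=rw(y_t)-g(y_t,a_t)$ almost everywhere. The right-hand side is locally bounded, so Lemma 2 shows that (3) is constant. Hence $a$ is optimal.

c) By (F3) there is a Borel map $\psi$ such that $\psi(y)\in U(y)$ is an accumulation point of $(m_n(y))$. We have $I(y,\psi(y))=0$ in each of the following cases:

- $w$ is Lipschitz on $S$ near $y$, since then $w'(y;\cdot)$ is Lipschitz on the cone of feasible directions;
- $b(m_n(y))\in\Lambda(y)$ for all $n$, since $w'(y;\cdot)$ is finite and convex, hence continuous, on $\Lambda(y)$.

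If $I(y,\psi(y))=0$, put $\varphi(y)=\psi(y)$. Otherwise put $\varphi(y)=m_n(y)$, where $n$ is the first index with $b(m_n(y))\notin\Lambda(y)$. Since $I$ is Borel and $S$ has finitely many faces, $\varphi$ is Borel. It satisfies (4).

It remains to show that $a=f(y)$ follows $\varphi$. Fix $t>0$. By Lemma 1 b), the shifted action $a_{t+\cdot}$ is optimal at $y_t$. Replacing it by any other optimal action at $y_t$ gives again an optimal action at $y$. Since
$$\|a\|_H^2=\int_0^te^{-s}\|a_s\|^2ds+e^{-t}\|a_{t+\cdot}\|_H^2,$$
we conclude that $a_{t+\cdot}=f(y_t)$. Therefore $m_n(y_t)\to a_t$, and so $\psi(y_t)=a_t$, at every Lebesgue point $t$ of $a$.

Since (3) is constant, $t\mapsto w(y_t)$ is locally Lipschitz, and Lemma 2 gives $I(y_t,a_t)=0$ almost everywhere. Thus $\varphi(y_t)=\psi(y_t)=a_t$ almost everywhere. □

We return to the stochastic model. For continuous functions $v:E\to\mathbb R$ and $\ell:E\times U\to\mathbb R$ define, along an action $a\in D(y,z)$,
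$$R_t(v,\ell)=v(y_t,z)+\int_0^t\big(Qv(y_s,z)+\ell(y_s,z,a_s)\big)\,ds .$$

**Lemma 4:**

Suppose that $R(v,\ell)$ is nondecreasing (constant, nonincreasing) along every action chosen by $\pi$. Then for $\beta\ge0$
$$e^{-\beta t}v(X_t)+\int_0^te^{-\beta s}\big(\ell(X_s,\pi_s)+\beta v(X_s)\big)\,ds$$
is a submartingale (martingale, supermartingale) under $\pi$.

*Proof:* The process $Y$ is continuous and adapted, with $\|Y_t\|\le\|y\|+Bt$. Hence the sum of the jumps of $v(X)$ up to time $t$, minus $\int_0^tQv(X_s)ds$, is a martingale. Subtracting it from $v(X_t)+\int_0^t\ell(X_s,\pi_s)ds$ leaves a continuous process whose increments between epochs are those of $R$. This is the case $\beta=0$. The general case follows by integration by parts. □

The next lemma collects the facts on the discounted problem that we need (cf. Bäuerle (2001a)).

**Lemma 5:**

$V^\beta$ is continuous, convex in $y$, and satisfies
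$$V^\beta(x)=\min_{a\in D(x)}\int_0^\infty e^{-(q+\beta)t}\big(c(y_t,z,a_t)+qPV^\beta(y_t,z)\big)\,dt. \tag{5}$$
There is a decision rule $f^\beta$ of minimizers, and $V^\beta_{f^\beta}=V^\beta$. The function $R(V^\beta,c-\beta V^\beta)$ is nondecreasing along every admissible action and constant along minimizers.

*Proof:* Write (5) as $V^\beta=\mathcal TV^\beta$. By induction, $\mathcal T^n0$ is a lower bound for the expected discounted cost of any policy up to $T_n$. So $\mathcal T^n0\uparrow v\le V^\beta$. By Lemma 1 the iterates are convex and continuous, and by (F1) so is $v$.

Minimization over a compact set commutes with increasing limits of lower semicontinuous functions, so $v=\mathcal Tv$. Iterating this equation with a Borel minimizer $f^\beta$ gives $V^\beta_{f^\beta}\le v$. Hence $v=V^\beta$. The last assertion is Lemma 1 b) with $r=q+\beta$. □

We can now prove the theorems of this section. Put $\rho=\limsup_{\beta\downarrow0}\beta V^\beta(\xi)$.

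**Theorem 6:** (*Average cost optimality equation*)

Suppose that Assumptions 1 and 2 hold. Then $\rho<\infty$, and every sequence of interest rates decreasing to $0$ has a subsequence $(\beta_n)$ with the following properties.

a) There is a continuous function $h\ge L$ on $E$, convex in $y$, such that $h^{\beta_n}\to h$ locally uniformly on $E^\circ$ and
$$h(x)=\min_{a\in D(x)}\int_0^\infty e^{-qt}\big(c(y_t,z,a_t)+qPh(y_t,z)-\rho\big)\,dt,\qquad x\in E. \tag{6}$$
In the classical case the convergence is locally uniform on $E$, and $h$ is locally Lipschitz on $E$.

b) $G\equiv\rho$, and every policy which uses only minimizers of (6) is average optimal.

c) If $h^{\beta_n}(x)\to h(x)$, then every accumulation point of $(f^{\beta_n}(x))$ is a minimizer of (6).

*Proof:* We use the Abelian inequality $\limsup_{\beta\downarrow0}\beta V_\pi^\beta(x)\le G_\pi(x)$ (Hordijk/Van der Duyn Schouten (1983), Lemma 4.5). With Assumption 2 it gives $\rho\le G(x)$ for all $x$, and $\rho<\infty$.

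By (F2), choose the subsequence such that $\beta_nV^{\beta_n}(\xi)\to\rho'\le\rho$ and $h^{\beta_n}\to h$ locally uniformly on $E^\circ$. Fix $y^\circ\in\operatorname{int}S$ and extend $h$ by
$$h(y,z)=\lim_{\theta\downarrow0}h((1-\theta)y+\theta y^\circ,z).$$
This is the lower semicontinuous convex extension (Rockafellar (1970), Theorem 7.5). If $y_n\to y$ in $S$, then
$$h^{\beta_n}((1-\theta)y_n+\theta y^\circ,z)\le(1-\theta)h^{\beta_n}(y_n,z)+\theta h^{\beta_n}(y^\circ,z).$$
Letting $n\to\infty$ and then $\theta\downarrow0$, we get
$$h(y,z)\le\liminf_{n}h^{\beta_n}(y_n,z). \tag{7}$$
Thus $h\le M$, and $h$ is continuous by (F1).

For $S=\mathbb R^K$, the assertion on the classical case is (F2). For $S=\mathbb R^K_+$, apply (F2) to the functions $h^\beta(y\vee0,z)$, which are convex on $\mathbb R^K$ by monotonicity (as in Bäuerle (2001b), Lemma 3).

Fix $z$, and let $J$ and $w$ belong to $r=q$ and $g=c+qPh-\rho'$. We show that $w=h(\cdot,z)$.

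Passing to the limit in Lemma 5, we see that $R(h,c-\rho')$ is nondecreasing along every action whose path stays in $\operatorname{int}S$. For arbitrary $a\in D(y,z)$, the path of $(1-\theta)a+\theta u_z$ from $(1-\theta)y+\theta y^\circ$ stays in $\operatorname{int}S$, by (2). Letting $\theta\downarrow0$, we find that $R(h,c-\rho')$ is nondecreasing along $a$. Integrating $e^{-qs}$ against it gives
$$h(y,z)\le\int_0^te^{-qs}g(y_s,a_s)\,ds+e^{-qt}h(y_t,z).$$
If $J(y,a)<\infty$, then $e^{-qt}h(y_t,z)$ is integrable, because $p_{zz}>0$, $c\ge0$ and $h\ge L$. So it tends to $0$ along a sequence of times tending to infinity. Hence $h(\cdot,z)\le w$.

Conversely, suppose that $h^{\beta_n}(x)\to h(x)$. Let $a^n=f^{\beta_n}(x)$, with path $y^n$, and let $a^n\to a$ along a subsequence. By (5),
$$h^{\beta_n}(x)=\int_0^\infty e^{-(q+\beta_n)t}\big(c(y^n_t,z,a^n_t)+qPh^{\beta_n}(y^n_t,z)-\beta_nV^{\beta_n}(\xi)\big)\,dt .$$
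In the term with $c$, bound the weight from below by $e^{-(q+\varepsilon)t}$, use Lemma 1 a), and let $\varepsilon\downarrow0$. In the term with $h^{\beta_n}$, use (7) and Fatou's lemma. We obtain $h(x)\ge J(y,a)\ge w(y)$. In particular $w\le h(\cdot,z)$ on $\operatorname{int}S$. This extends to $S$, because $w$ is lower semicontinuous and $h$ is continuous.

We have proved (6) and c) with $\rho'$ in place of $\rho$. By Lemma 1 there is a policy $\pi$ which uses only minimizers. For any such policy, Lemmas 1 and 4 give
$$\mathbb E_x^\pi\int_0^tc(X_s,\pi_s)\,ds=\rho't+h(x)-\mathbb E^\pi_xh(X_t)\le\rho't+h(x)-L .$$
Thus $\rho\le G\le G_\pi\le\rho'\le\rho$, which completes the proof. □

For $u\in U(x)$ let $\mathcal A_uh(x)=h'(x;b^z(u))+Qh(x)$, where the derivative is taken in $y$.

**Theorem 7:** (*HJB equation and optimal feedback*)

Suppose that Assumptions 1 and 2 hold, and let $h$ be as in Theorem 6. Then

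a) For all $x\in E$,
$$\rho=\inf_{u\in U(x)}\big[c(x,u)+\mathcal A_uh(x)\big]. \tag{8}$$

b) Let $\varphi$ be a weak feedback rule with $\varphi(x)\in U(x)$ for all $x$. Suppose that $\varphi(x)$ attains the infimum in (8) whenever $b^z(\varphi(x))\in\Lambda(y)$. Then every action which follows $\varphi$ is a minimizer of (6), and every policy which follows $\varphi$ is average optimal.

c) There exists a weak feedback rule $\varphi^0$ as in b). It attains the infimum in (8) at every point of $E^\circ$, and in the classical case at every point of $E$.

*Proof:* For each $z$ apply Lemma 3 with $r=q$ and $g=c+qPh-\rho$. By (6) we have $w=h(\cdot,z)$, so $I(y,u)=c(x,u)+\mathcal A_uh(x)-\rho$. The three assertions follow from the three parts of Lemma 3 together with Theorem 6. □

## 4 Uniqueness of the Closed-Loop Solutions

We now turn to feedback rules in the sense of Definition 2 b).

**Theorem 8:** (*Feedback rules*)

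Suppose that Assumptions 1 and 2 hold. Then

a) For every $\varepsilon>0$ there is a feedback rule $\varphi$ with $G_\varphi\le\rho+\varepsilon$ on $E$.

b) There is an average optimal feedback rule in each of the following cases.

(i) For *one* $z_0\in Z$, the function $c(\cdot,z_0,\cdot)$ is affine on no segment $[(y,u),(y',u')]$ with $y\ne y'$.

(ii) For every $z\in Z$, the function $c(\cdot,z,\cdot)$ is affine on no such segment with both $y\neq y'$ and $b^z(u)\ne b^z(u')$.

(iii) $K=1$.

For a cost rate $c_1(y,z)+c_2(z,u)$, condition (i) holds if $c_1(\cdot,z_0)$ is strictly convex for one $z_0$. Condition (ii) holds if all $c_2(z,\cdot)$ are strictly convex.

*Proof:* Let $g=c+qPh-\rho$.

a) Choose $\eta>0$ with $\eta\|u\|^2\le\varepsilon$ on $U$. Let $\tilde h(\cdot,z)$ be the value function of the deterministic problem with $r=q$ and cost $g+\eta\|u\|^2$. Then $h\le\tilde h\le h+\varepsilon/q$. This problem has a unique optimal action at every state, so Lemma 3 b), c) yield a feedback rule $\varphi$.

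By Lemma 1 b), along the actions following $\varphi$ the function $R(\tilde h,c-\rho-\varepsilon)$ is absolutely continuous with derivative
$$qP(\tilde h-h)-\eta\|a_t\|^2-\varepsilon\le0 .$$
Lemma 4 and $\tilde h\ge L$ give $G_\varphi\le\rho+\varepsilon$.

b) In cases (i) and (ii) we show that all minimizers of (6) at a given state have the same path. Then $\varphi^0$ of Theorem 7 is a feedback rule.

Suppose that $h(\cdot,z)$ is affine on $[y,y']$, where $y=y'$ is allowed. Let $a$ and $a'$ be minimizers at $(y,z)$ and $(y',z)$. Use $(a+a')/2$ from $(y+y')/2$. By (6), the convexity inequality must be an equality for each summand of $g$. Thus, for almost all $t$,
$$\begin{aligned}&c(\cdot,z,\cdot)\text{ is affine on }[(y_t,a_t),(y_t',a_t')],\\ &h(\cdot,z')\text{ is affine on }[y_t,y'_t]\text{ whenever }p_{zz'}>0.\end{aligned} \tag{9}$$

*Case (i).* If $h(\cdot,z)$ is not strictly convex, we can take $y\ne y'$, and then $y_t\neq y'_t$ for small $t$. By (9), $z\neq z_0$, and $h(\cdot,z')$ is not strictly convex whenever $p_{zz'}>0$. Iterating this contradicts irreducibility. So every $h(\cdot,z)$ is strictly convex. Now (9) with $y=y'$ and $z'=z$ shows that the paths coincide.

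*Case (ii).* Let $y=y'$. By (9), for almost all $t$ either $y_t=y'_t$ or $b^z(a_t)=b^z(a'_t)$. Hence $\|y_t-y'_t\|^2$ has derivative zero almost everywhere, and the paths coincide.

*Case (iii).* Fix $z$ and use the notation of Lemma 3, with $w=h(\cdot,z)$. On $b(U(y))$ the function $w'(y;\cdot)$ is finite and linear on either side of $0$. So $I(y,\cdot)$ is continuous, and its zero set is nonempty and compact. By (F3) we can choose in this set, as a Borel function of $y$, a control $\varphi(y)$ of *least speed* $|b(u)|$. Put $d(y)=b(\varphi(y))$ and $S_0=\{d=0\}$. Note that $y\in S_0$ as soon as some $u$ has $b(u)=0$ and $g(y,u)\le qw(y)$.

By Lemma 3 b), every solution of $\dot y=d(y)$ is optimal. We prove existence and uniqueness of solutions in three steps. (For the general theory of such scalar equations see Binding (1979).)

*Step 1: Near a point $y_0\notin S_0$, the function $d$ has constant sign and is bounded away from $0$.* By symmetry let $d(y_0)>0$. Then $p=w'(y_0;1)$ is finite. If the claim fails, there are interior points $y_n\to y_0$ with $\varphi(y_n)\to u$ and $b(u)\le0$.

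We have $w'(y_n;d(y_n))=p_nd(y_n)$, where $p_n$ is a one-sided derivative of $w$ at $y_n$. By convexity and continuity of $w$, the sequence $(p_n)$ is bounded and $\limsup p_n\le p$. Passing to the limit in $I(y_n,\varphi(y_n))=0$ and using $b(u)\le0$ gives
$$g(y_0,u)+p\,b(u)\le qw(y_0).$$
The same relation holds for $\varphi(y_0)$. It therefore holds for a convex combination of $u$ and $\varphi(y_0)$ with drift $0$. Hence $y_0\in S_0$, a contradiction.

*Step 2: A solution starting at $y_0\in S_0$ is constant.* Suppose, say, that $y_t>y_0$ for some $t$. This solution and the constant one are both optimal. Apply the Bellman inequality on $[0,t]$ to their midpoint. By convexity of $g$ it gives $w((y_0+y_t)/2)\ge(w(y_0)+w(y_t))/2$. So $w$ is affine on $[y_0,y_t]$, with slope $p$, say.

Fix $\bar y\in(y_0,y_t)$. The function $g(y,u)+p\,b(u)-qw(y)$ is convex on $[y_0,\bar y]\times U$. It vanishes at $(y_0,\varphi(y_0))$ and at $(\bar y,\varphi(\bar y))$, and it equals $I\ge0$ for $y>y_0$. Thus $I$ vanishes on the segment between these two points. Since $\varphi$ has least speed,
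$$|d(y)|\le\frac{y-y_0}{\bar y-y_0}\,|d(\bar y)|,\qquad y_0\le y\le\bar y .$$
By Gronwall's lemma no solution passes from $y_0$ to $\bar y$, a contradiction.

*Step 3: Conclusion.* By Step 1, $S\setminus S_0$ is open in $S$, and $d$ has constant sign on each component. Consider a component on which $d>0$, say. There $\tau(y)=\int^y d(\zeta)^{-1}d\zeta$ is locally bi-Lipschitz, and so is every solution while it stays in the component. Hence a curve in the component is a solution if and only if $\tau(y_t)-t$ is constant.

The right endpoint of the component is $+\infty$ or belongs to $S_0$, because $d\le0$ at a right endpoint of $S$. If the curve reaches this endpoint, then by Step 2 the constant continuation is the only one. Thus (1) has exactly one solution from every state, and Theorem 7 b) completes the proof. □

## 5 The Vanishing Discount Limit

**Assumption 3:**

There are $k>0$ and $C>0$ such that for all $(y,z)\in E$, $u\in U$ and $0<\beta\le\bar\beta$,
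$$C^{-1}\|y\|^k-C\le c(y,z,u)\le C(1+\|y\|^k),\qquad h^\beta(y,z)\le C(1+\|y\|^{k+1}).$$

**Remark 1:**

Even under Assumptions 1 to 3, equation (6) does not determine $h$ up to a constant. Take $|Z|=1$, $S=[0,1]$, $U=[-1,1]$, $b(u)=u$ and $c=|u|$. Then $\rho=0$, and every $1$-Lipschitz function solves (6). So convergence of $(h^\beta)$ cannot be deduced from uniqueness.

Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$, and define probability measures $\mu^x_\beta$ on $E$ by
$$\int v\,d\mu^x_\beta=\beta\,\mathbb E_x^{f^\beta}\int_0^\infty e^{-\beta t}v(X_t)\,dt .$$

**Lemma 9:**

Under Assumptions 1 to 3, $\ \limsup_{\beta\downarrow0}\int\langle y\rangle^{2k+1}d\mu_\beta^x<\infty$ for every $x\in E$.

*Proof:* We consider only small $\beta$, so that $\beta V^\beta(\xi)$ is bounded. Constants do not depend on $\beta$.

First we bound the jumps of $h^\beta$. Let $e=b^z(u_z)$. Lemma 3 a) applied to (5), convexity and (2) give
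$$0\le\beta V^\beta(y,z)\le c(y,z,u_z)+\frac{h^\beta(y+\langle y\rangle e,z)-L}{\langle y\rangle}+Qh^\beta(y,z).$$
Hence $Qh^\beta\ge-C\langle y\rangle^k$. The stationary distribution $\nu$ of $(Z_t)$ is strictly positive and satisfies $\sum_z\nu_zQh^\beta(y,z)=0$. Therefore $|Qh^\beta|\le C\langle y\rangle^k$. Since the kernel of $Q$ consists of the constants,
$$|h^\beta(y,z)-h^\beta(y,z')|\le C\langle y\rangle^k. \tag{10}$$

Choose $\gamma>0$ with $c\ge3\gamma\langle y\rangle^k-C$, and $\eta>0$ with $\eta(k+1)B\le\gamma$. Put
$$v=h^\beta-L+\eta\langle y\rangle^{k+1},$$
so that $\eta\langle y\rangle^{k+1}\le v\le C\langle y\rangle^{k+1}$. By Lemma 5, $v$ is locally Lipschitz in time along the actions of $f^\beta$, with
$$\dot v+Qv=\beta V^\beta-c+\eta\,b^z(u)\cdot\nabla\langle y\rangle^{k+1}\le C_1\beta\langle y\rangle^{k+1}+C-2\gamma\langle y\rangle^k .$$
Along these actions $R(v^2,\ell)$ is constant for the continuous function
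$$\ell=-2v\big(\beta V^\beta-c+\eta\,b^z(u)\cdot\nabla\langle y\rangle^{k+1}\big)-\sum_{z'\ne z}q_{zz'}\big(v(y,z')-v(y,z)\big)^2 .$$
Let $\delta=\gamma/C_1$. For $\langle y\rangle\le\delta/\beta$ we get from (10)
$$\ell\ge2v(\gamma\langle y\rangle^k-C)-C\langle y\rangle^{2k}\ge\gamma\eta\langle y\rangle^{2k+1}-C' .$$

Let $\tau=\inf\{t:\langle Y_t\rangle\ge\delta/\beta\}$, with $\beta$ so small that $\tau>0$. Lemma 4, optional stopping and Fatou's lemma yield, with expectations under $f^\beta$ from $x$,
$$\eta^2(\delta/\beta)^{2k+2}\,\mathbb Ee^{-\beta\tau}+\gamma\eta\,\mathbb E\int_0^\tau e^{-\beta t}\langle Y_t\rangle^{2k+1}dt\le v(x)^2+\frac{C'}\beta\le\frac{C_x}\beta .$$
So the time before $\tau$ makes a bounded contribution to $\int\langle y\rangle^{2k+1}d\mu^x_\beta$, and $\mathbb Ee^{-\beta\tau}=O(\beta^{2k+1})$. The time after $\tau$ contributes at most
$$\mathbb Ee^{-\beta\tau}\cdot\beta\int_0^\infty e^{-\beta s}(\delta/\beta+Bs)^{2k+1}ds=O(1).\qquad\square$$

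**Theorem 10:** (*Convergence of the whole family*)

Suppose that Assumptions 1 to 3 hold. Then

a) As $\beta\downarrow0$, the functions $V^\beta-\rho/\beta$, and hence the functions $h^\beta$, converge to a finite limit at every point of $E$. The convergence is locally uniform on $E^\circ$, and in the classical case on $E$. In particular, the function $h$ of Theorem 6 does not depend on the sequence.

b) Let $x\in E^\circ$, or $x\in E$ in the classical case. Every accumulation point of $f^\beta(x)$ as $\beta\downarrow0$ is a minimizer of (6). If the minimizer at $x$ is unique, then $f^\beta(x)$ converges to it in $A$.

*Proof:* Put $W^\beta=V^\beta-\rho/\beta$, fix $x\in E$ and write $\mu_\beta=\mu^x_\beta$. We apply Lemma 4 and let $t\to\infty$. The terminal terms vanish, because the functions grow polynomially and $Y$ grows at most linearly.

Let $h$ be as in Theorem 6. Take $(v,\ell)=(h,c-\rho)$, once with the policy $f^\beta$ and once with a policy of minimizers of (6). This gives
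$$h(x)-\int h\,d\mu_\beta\le W^\beta(x)\le h(x)-L .$$
By Lemma 9, $W^\beta(x)$ is bounded as $\beta\downarrow0$. The same holds at $\xi$. Since $W^\beta=h^\beta+W^\beta(\xi)$, we obtain for small $\beta$
$$|W^\beta(y,z)|\le C\langle y\rangle^{k+1}\quad\text{on }E. \tag{11}$$

Next take $(v,\ell)=(V^\alpha,c-\alpha V^\alpha)$ with the policy $f^\beta$ and the interest rate $\beta$. We get $V^\alpha(x)\le V^\beta(x)+(1-\alpha/\beta)\int V^\alpha d\mu_\beta$. Equivalently, for all small $\alpha,\beta>0$,
$$W^\alpha(x)\le W^\beta(x)+\Big(1-\frac\alpha\beta\Big)\int W^\alpha\,d\mu_\beta . \tag{12}$$

Choose $\alpha_n\downarrow0$ and $\beta_n\downarrow0$ such that $W^{\alpha_n}(x)$ tends to the upper limit and $W^{\beta_n}(x)$ to the lower limit of $W^\beta(x)$. Applying (F2) on the relative interior of each face, we may assume that $W^{\alpha_n}\to W$ pointwise on $E$. The function $W$ is convex in $y$, satisfies the bound in (11), and is upper semicontinuous by (F1).

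By Lemma 9 we may also assume that $\mu_{\beta_n}$ converges weakly to a probability measure $\mu$. The same lemma shows that $\langle y\rangle^{k+1}$ is uniformly integrable with respect to $(\mu_{\beta_n})$, and hence $\mu$-integrable.

Multiply (12) by $\beta=\beta_n$ and let $n\to\infty$ with $\alpha$ fixed. This gives $\int W^\alpha d\mu\le0$. By dominated convergence, $\int W d\mu\le0$.

On the other hand, let $\alpha=\alpha_n\to0$ in (12) with $\beta$ fixed. This gives $W(x)\le W^\beta(x)+\int W d\mu_\beta$. Upper semicontinuity and uniform integrability now imply
$$\limsup_{\beta\downarrow0}W^\beta(x)=W(x)\le\lim_nW^{\beta_n}(x)+\int W\,d\mu\le\liminf_{\beta\downarrow0}W^\beta(x).$$
This proves pointwise convergence. The other assertions follow from Theorem 6 a) and c). □

## 6 Applications

### A) Manufacturing systems and fluid networks

Bäuerle (2001b), Section 5, verifies Assumptions 1 and 2 for multi-product manufacturing systems and for multiclass fluid networks, under the cost, stability and monotonicity conditions stated there. Both models belong to the classical case. Under the same conditions, Theorem 7 provides a weak feedback rule which attains the minimum in the HJB equation at every state and is followed only by optimal policies.

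For the networks, the bound obtained there is $h^\beta\le C(1+\|y\|^2)$. So Theorem 10 applies with $k=1$ if all holding cost coefficients are positive. For the manufacturing systems, a cost with local Lipschitz constants $O(1+\|y\|^m)$ gives $h^\beta\le C(1+\|y\|^{m+2})$ (Sethi et al. (1998), Theorem 3). So Theorem 10 applies with $k=m+1$ if the cost grows at least like $\|y\|^{m+1}$.

### B) Finite buffers

Let $S$ be a polytope with nonempty interior, and let $c$ satisfy Assumption 1 (ii). Suppose that $0\in b^z(U)$ for all $z$, and that $0\in\operatorname{int}b^{z_0}(U)$ for one $z_0$. To reach a state $(y',z')$, move straight towards $y'$ while the environment is $z_0$, and stand still otherwise. The first epoch $T_n$ with $X_{T_n}=(y',z')$ then has an expectation bounded uniformly in the initial and the target state.

Since $c$ is bounded, $h^\beta$ is uniformly bounded. Assumptions 1 to 3 therefore hold, and Theorems 6, 7, 8 and 10 apply. This model lies outside the classical case.

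### C) A two-class fluid queue without an optimal feedback rule

Let $S=\mathbb R^2_+$ and $Z=\{1,2,3,4\}$. The environment runs through the cycle $1\to2\to3\to4\to1$, each transition having rate $1$. Let $U=\{(u_0,u_1,u_2)\in[0,1]^3: u_1+u_2\le1\}$ and
$$b^1=(1,0),\qquad b^2=(0,1),\qquad b^3(u)=(u_0,1-u_0),\qquad b^4(u)=-7(u_1,u_2).$$
So one buffer is filled in each of the states 1 and 2, an inflow has to be routed in state 3, and a server is available in state 4. With $|y|=y_1+y_2$, define
$$c(x,u)=2|y|^2+\Delta(x,u),\qquad\Delta(y,z,u)=1_{\{z=3\}}\,\frac{2\,(y_1-|y|u_0)^2}{2-u_0^2}.$$
The term $\Delta$ penalizes routing that is not proportional to the buffer contents.

**Theorem 11:**

This model satisfies Assumptions 1 to 3 as well as the assumptions of Bäuerle (2001b), Theorems 4 and 5. Nevertheless, $G_\varphi(x)>\rho$ for every feedback rule $\varphi$ and every $x\in E$.

*Proof:* *Step 1: The assumptions.* Maximizing a concave quadratic in $\sigma$ shows that
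$$c(y,3,u)=\max_{\sigma\in\mathbb R}\big[4\sigma|y|-2\sigma^2+(y_1-\sigma u_0)^2\big].$$
Each bracket is convex in $(y,u)$, so $c$ is convex. Also $2|y|^2\le c\le4|y|^2$.

Let $\omega_t$ start at $|y|$, increase at rate $1$ in states 1 to 3, and decrease at rate $7$ in state 4 as long as it is positive. Under every policy $|Y_t|\ge\omega_t$. Proportional routing and service at full rate achieve $|Y_t|=\omega_t$ and $\Delta=0$. Therefore
$$V^\beta(x)=\mathbb E_x\int_0^\infty e^{-\beta t}\,2\omega_t^2\,dt,\qquad G(x)=\limsup_{t\to\infty}\frac1t\,\mathbb E_x\int_0^t2\omega_s^2\,ds .$$
In particular, $V^\beta$ is finite and increasing in $y$.

Let $\xi=(0,4)$ and $\Psi(\omega,z)=\omega+2(4-z)$, and write $\Psi_t=\Psi(\omega_t,Z_t)$. The jumps of $\Psi_t$ are bounded. The generator $\mathcal G$ of $(\omega_t,Z_t)$ satisfies, for some $C$,
$$\mathcal G\Psi=-1+7\cdot1_{\{\Psi=0\}},\qquad\mathcal G\Psi^3\le C-2\Psi^2 .$$
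Let $\tau=\inf\{t:\Psi_t=0\}$. Dynkin's formula gives $G\le C$, $\beta V^\beta(\xi)\le C$,
$$\mathbb E_x\tau\le\Psi_0,\qquad\mathbb E_x\int_0^\tau2\omega_t^2\,dt\le\Psi_0^3+C\Psi_0,$$
and
$$\int_0^t\mathbb P_x(\Psi_s=0)\,ds\ge\frac{t-\Psi_0}7. \tag{13}$$
By the strong Markov property at $\tau$ and monotonicity in $y$,
$$\Psi_0^3+C\Psi_0\ \ge\ h^\beta(y,z)\ \ge\ h^\beta(0,z)\ \ge\ -\beta V^\beta(\xi)\,\mathbb E_{(0,z)}\tau\ \ge\ -6C .$$
Thus Assumptions 1 to 3 hold with $k=2$, and we are in the classical case. The upper bound is a polynomial in $y$. Hence it is continuous and integrable with respect to the one-step transition laws, as required in Bäuerle (2001b).

*Step 2: An optimal feedback rule routes proportionally from almost every point of $(0,1]^2$.* Suppose that $\varphi$ is a feedback rule with $G_\varphi(x)=\rho$ for some $x$. Probabilities now refer to $\varphi$ and $x$, and $\Delta_t=\Delta(X_t,\varphi(X_t))$. Choose $t_n\to\infty$ with $t_n^{-1}\mathbb E\int_0^{t_n}2\omega_t^2dt\to\rho$. Since both integrands below are nonnegative,
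$$\mathbb E\int_0^{t_n}\Delta_t\,dt=o(t_n),\qquad\mathbb E\int_0^{t_n}\big(|Y_t|^2-\omega_t^2\big)\,dt=o(t_n). \tag{14}$$
Fix $\varepsilon\in(0,1)$ and let $F_t=\{Z_t=4,\ |Y_t|\le\varepsilon\}$. We have $1_{\{\Psi_t=0\}}\le1_{F_t}+(|Y_t|^2-\omega_t^2)/\varepsilon^2$. So (13) and (14) imply
$$\int_0^{t_n}\mathbb P(F_t)\,dt\ge t_n/7-o(t_n). \tag{15}$$

Let $\Phi(y)$ be the integral of $\Delta$ over the time interval $[0,1]$ along the solution of (1) from $(y,3)$. Condition on the past at a time $t$ at which $F_t$ occurs. Let $\sigma_4$ be the remaining sojourn time in state 4, and let $\sigma_1,\sigma_2,\sigma_3$ be the next three sojourn times. These four variables are independent and standard exponential.

State 4 is left at a point $\hat y\in[0,\varepsilon]^2$ which is independent of $\sigma_1,\sigma_2,\sigma_3$. State 3 is then entered at $\hat y+(\sigma_1,\sigma_2)$. Given $\sigma_4$ and $\hat y$, this point has a density of at least $e^{-2}$ on $[\varepsilon,1]^2$.

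Suppose that the entry point lies in $[\varepsilon,1]^2$, that $\sigma_4\le1$, and that $\sigma_3\ge1$. Then the first unit of time in state 3 falls within $[t,t+4]$. By uniqueness in (1), virtual jumps do not alter the path during this time. Hence, with $\kappa=(1-e^{-1})e^{-3}$,
$$\mathbb E\int_t^{t+4}\Delta_s\,ds\ge\kappa\,\mathbb P(F_t)\int_{[\varepsilon,1]^2}\Phi(y)\,dy .$$
Integrate over $t\in[0,t_n-4]$. By (14) the left-hand side becomes $o(t_n)$, so (15) forces $\int_{[\varepsilon,1]^2}\Phi=0$. Since $\varepsilon$ was arbitrary, $\Phi=0$ almost everywhere on $(0,1]^2$.

*Step 3: Branching at the origin.* Let $e_\theta=(\theta,1-\theta)$ for $\theta\in(0,1)$. Suppose that $s>0$ and $\Phi(se_\theta)=0$. Then the solution of (1) from $(se_\theta,3)$ satisfies $\dot y_t=y_t/|y_t|=y_t/(s+t)$ almost everywhere on $[0,1]$. So it equals $(s+t)e_\theta$ there, and
$$b^3(\varphi(re_\theta,3))=e_\theta\qquad\text{for almost all }r\in[s,s+1].$$
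By Step 2 and Fubini's theorem, for almost every $\theta$ this holds for a sequence $s\downarrow0$. For each such $\theta$, the curve $t\mapsto te_\theta$ solves (1) from $(0,3)$ on $[0,1]$. It can be continued by the solution from $(e_\theta,3)$. Thus (1) has infinitely many solutions from $(0,3)$, a contradiction. □

**Remark 2:**

Adding coordinates with zero drift and no cost gives such an example, satisfying Assumptions 1 and 2, for every $K\ge2$. The restriction to $K=1$ in Theorem 8 b) (iii) is therefore sharp. Likewise, "weak" cannot be dropped from Theorem 7 c), and $\varepsilon$ cannot be taken to be $0$ in Theorem 8 a). The example does not decide whether networks with linear holding cost always have an optimal feedback rule with unique closed-loop solutions.
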